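# The gating energy of history-dependent recovery in ion channels – sharp bounds for reversible Markov models

Claude

*Autonomous unpublished manuscript*

Sodium channels recover from slow inactivation almost exponentially, with a time constant that grows as a power $t^D$ of the length $t$ of the preceding pulse. This is usually attributed to a large number of hidden states. We determine how much gating energy (gating charge times voltage step, in units of $k_BT$) this behavior requires, among all finite Markov models obeying detailed balance. Consider the idealized recovery law $\exp(-s/t^D)$, with complete inactivation and complete recovery, imposed to accuracy $\epsilon$ for $1\le t\le R$. Let $R\to\infty$ and then $\epsilon\to0$. For $D\le1$ the least gating energy is asymptotically $D\ln R$, that is, $k_BT\ln10$ for each decade of recovery timescales. For $D>1$ it is of order $(\ln(1/\epsilon))^{1-1/D}\ln R$, so linear scaling is a threshold. For fixed $R>1$ and $D>0$ it is of order $\ln(1/\epsilon)$. Thus, at bounded gating energy, no number of states gives either unlimited memory or arbitrarily accurate exponential scaling. The main tool is a sum rule, with optimal constant, that bounds the distinguishability of times in a Markov process by its entropy production.

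Keywords: ion channels, slow inactivation, history-dependence, detailed balance, gating charge, entropy production

## INTRODUCTION

A sodium channel remembers how long it has been depolarized. Toib et al. (1998) held channel populations at a high voltage for a time $t$, and then followed their recovery at a low voltage. The recovery time constant scaled as $t^D$ for pulses of up to several minutes, with $D\approx0.8$ for NaII channels and $D\approx0.5$ for NaIIA channels.

Soudry and Meir (2010) described such experiments by a two-state semi-Markov model. It gives nearly exponential recovery, with a timescale that grows linearly in $t$ without limit. They asked whether a multitude of inactivation states is what creates the observed behavior, and regarded an upper limit on the timescale as unnatural. Their rule for time-varying voltage was postulated, and was not derived from a state space.

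A channel protein at a clamped voltage is normally taken to obey microscopic reversibility, and it carries a finite gating charge. Can a molecule with these two properties behave as the model does? Can its memory be unlimited, given enough states? Which exponents can it produce, and how exponential can its recovery be? The analysis of one kinetic scheme cannot settle these questions, since they concern all schemes.

In this work we answer them by optimizing over all finite reversible Markov models. We first show that the Soudry–Meir model is exactly a birth–death chain, whose gating charge is infinite. We then prove a general sum rule, which shows that unbounded gating energy is necessary for unbounded memory. Matching constructions give the exact asymptotic price of a family of idealized scaling laws. This family includes exponential recovery with $D\le1$ and the scaling limit of the Soudry–Meir model. For $D>1$, and for high accuracy on a fixed range, we find the price up to constant factors.

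Section 'The Model' defines the problem. Sections 'A Sum Rule for History-Dependence' and 'The Price of a Scaling Law' state the theorems, and Section 'Relation to Previous Work' compares them with earlier results. Their interpretation and limitations are taken up in Section 'Discussion'. The proofs are in Section 'Methods'.

## RESULTS

### THE MODEL

#### Model description

A *channel* consists of a finite state set $S$, a subset $I$ of inactivated states, and two irreducible rate matrices $Q_H,Q_L$ for the high and the low voltage. They satisfy detailed balance with respect to their equilibria $\pi_H,\pi_L$. We assume nothing else about the number of states, their connections or their rates.

The channel starts in $\pi_L$. After a pulse of length $t$, its distribution and its inactivated fraction at recovery time $s$ are
$$p_t=\pi_Le^{tQ_H},\qquad r(t,s)=p_te^{sQ_L}\mathbf 1_I. \tag{1}$$
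Its *gating energy* and *stored free energy* are
$$W=\max_x\ln\frac{\pi_H(x)}{\pi_L(x)}-\min_x\ln\frac{\pi_H(x)}{\pi_L(x)},\qquad F=\mathrm{KL}(\pi_L\|\pi_H)\le W, \tag{2}$$
where KL is relative entropy. If state $x$ carries gating charge $q(x)$, the Boltzmann law gives $W=(q_{\max}-q_{\min})\Delta V/k_BT$.

A *scaling law* is a function
$$\Phi(t,s)=P\big((tZ)^D>s\big), \tag{3}$$
where $D>0$ and $Z$ is a positive random variable with a continuous distribution. The *exponential law* $\Phi=\exp(-s/t^D)$ corresponds to $P(Z>z)=e^{-z^D}$.

Let $W^*(R,\epsilon)$ be the infimum of $W$ over all channels satisfying
$$|r(t,s)-\Phi(t,s)|\le\epsilon\qquad(1\le t\le R,\ s\ge0). \tag{4}$$
The units of $t$ and $s$ are immaterial, since rescaling $Q_H$ or $Q_L$ does not change $W$. The price per unit of logarithmic range is measured by
$$\kappa_-(\epsilon)=\liminf_{R\to\infty}\frac{W^*(R,\epsilon)}{\ln R},\qquad \kappa_+(\epsilon)=\limsup_{R\to\infty}\frac{W^*(R,\epsilon)}{\ln R}.$$
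Throughout, $G_k$ denotes a gamma variable with density $z^{k-1}e^{-z}/\Gamma(k)$.

#### Model motivation

In the Soudry–Meir model an available channel inactivates at rate $\gamma(t)$. A channel inactivated since time $u$ recovers at rate $c(t)/(t-u+t_0)$ (their Eq. 45). The voltage acts through $\gamma$ and $c$. This rule has an exact microscopic realization.

**Proposition 1.** *Let $\gamma(t),c(t)$ be positive, bounded and piecewise continuous. Consider the chain on $\{0,1,2,\dots\}$, started at $0$, with rates*
$$0\to1:\ \gamma(t),\qquad n\to n+1:\ \frac n{t_0},\qquad n\to n-1:\ \frac{n-1+c(t)}{t_0}\qquad(n\ge1). \tag{5}$$
*If $0$ is the only available state, then the availability process of this chain has exactly the law of the Soudry–Meir process.*

At a fixed voltage this chain obeys detailed balance, with weight $1$ at $0$ and weight $\gamma t_0\Gamma(c)\Gamma(n)/\Gamma(n+c)\asymp n^{-c}$ at $n\ge1$. Suppose that $c_H<1<c_L$, as in their fit to the data. Cutting the chain at $n=N$ then gives
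$$W=(c_L-c_H)\ln N+O(1),\qquad F=(1-c_H)\ln N+O(1). \tag{6}$$
So this realization of unlimited memory needs unlimited charge, and we ask whether another could do better.

The model also supplies a scaling law. After a long pulse, the time already spent in inactivation is asymptotically $tB$, where $B$ has the Beta$(1-c_H,c_H)$ distribution (their Eq. 36). Neglecting $t_0$ and renewed inactivation, the recovery time is $tBG_1/G_{c_L}$, with independent factors. Since $BG_1$ is distributed as $G_{1-c_H}$, we define the *Soudry–Meir law* by
$$D=1,\qquad Z=G_{1-c_H}/G_{c_L}. \tag{7}$$

### A SUM RULE FOR HISTORY-DEPENDENCE

History-dependence means that pulses of different lengths leave distinguishable distributions. The next theorem bounds this distinguishability, summed over all timescales.

Let $Q$ be a rate matrix on a finite set, with $Q_{xy}>0$ if and only if $Q_{yx}>0$. Let $p_t=p_0e^{tQ}$, with $p_0$ strictly positive. The entropy production rate and its integral are
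$$\sigma(p)=\sum_{x\ne y}p_xQ_{xy}\ln\frac{p_xQ_{xy}}{p_yQ_{yx}},\qquad \Sigma(T)=\int_0^T\sigma(p_t)\,dt.$$
Set $\psi(\lambda)=\lambda-1-\ln\lambda$.

**Theorem 1.** *For every such process, with or without detailed balance, and all $\lambda,T>0$,*
$$\int_0^T\mathrm{KL}(p_{\lambda t}\|p_t)\,\frac{dt}t\le\psi(\lambda)\,\Sigma\big(\max(1,\lambda)T\big). \tag{8}$$
*In particular, every channel satisfies*
$$\int_0^\infty\mathrm{KL}(p_{\lambda t}\|p_t)\,\frac{dt}t\le\psi(\lambda)\,F. \tag{9}$$
*For every $\lambda\ne1$, the constant $\psi(\lambda)$ in Eq. 9 is the smallest possible.*

Taking $\lambda=1/2$ and using Pinsker's inequality, with $\psi(1/2)<1/5$, gives a statement about measured curves alone.

**Corollary 1.** *Suppose that for every $t\in[t_1,t_2]$ a channel has $|r(t,s)-r(t/2,s)|\ge\delta$ for some $s$. Then*
$$\ln(t_2/t_1)\le\frac{F}{10\,\delta^2}\le\frac{W}{10\,\delta^2}. \tag{10}$$

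No shape, amplitude or baseline is assumed for the recovery curve here. The gating energy limits the range of history-dependence, whatever the number of states.

### THE PRICE OF A SCALING LAW

#### Linear and sublinear scaling

Recall that a function is completely monotone if it is a nonnegative mixture of the exponentials $e^{-bz}$, $b\ge0$.

**Theorem 2.** *Suppose that $Z$ in Eq. 3 has density $z^{k-1}m(z)$, where $k>0$ and $m$ is bounded and completely monotone. Then $\kappa_+(\epsilon)\le k$ for every $\epsilon>0$, and*
$$\lim_{\epsilon\to0}\kappa_-(\epsilon)=\lim_{\epsilon\to0}\kappa_+(\epsilon)=k. \tag{11}$$

For the exponential law with $D\le1$ we have $k=D$ and $m(z)=De^{-z^D}$, which is completely monotone. The recovery timescale $\tau=t^D$ varies by a factor of $R^D$. Hence, as $R\to\infty$ and then $\epsilon\to0$,
$$W^*\sim\ln(\tau_{\max}/\tau_{\min}). \tag{12}$$
This has the form of the Nernst equation. At room temperature, each decade of recovery timescales costs one elementary charge moved through 59 mV.

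For the Soudry–Meir law, the density of $Z$ is proportional to $z^{-c_H}(1+z)^{-(1-c_H+c_L)}$, so $k=1-c_H$. This is the coefficient of $F$ in Eq. 6.

#### Superlinear scaling

**Theorem 3.** *For the exponential law with $D>1$, there is a constant $C_D$ such that, for all sufficiently small $\epsilon$,*
$$\tfrac14\big(\ln(1/\epsilon)\big)^{1-1/D}\le\kappa_-(\epsilon)\le\kappa_+(\epsilon)\le C_D\big(\ln(1/\epsilon)\big)^{1-1/D}. \tag{13}$$

The price per decade therefore stays bounded at high accuracy if and only if $D\le1$. We prove the lower bounds in Theorems 2 and 3 for $F$, so both theorems also hold with $F$ in place of $W$.

#### Exponential recovery on a fixed range

A separate obstruction is present on every range of pulse lengths, however short.

**Theorem 4.** *For the exponential law with fixed $D>0$ and $R>1$, there are constants $C_1,C_2>0$, depending on $D$ and $R$, such that for all sufficiently small $\epsilon$,*
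$$C_1\ln(1/\epsilon)\le W^*(R,\epsilon)\le C_2\ln(1/\epsilon). \tag{14}$$

At a given gating energy, adding states cannot drive the error to zero.

### RELATION TO PREVIOUS WORK

Millhauser et al. (1988) obtained power-law residence times from long chains of states, and Gilboa et al. (2005) used such chains to model history-dependent recovery. Goychuk and Hänggi (2004) and Soudry and Meir (2010) developed non-Markovian descriptions. These studies analyze particular models, and Proposition 1 identifies the last of them with a chain of the first kind. We know of no earlier determination of the least energy needed for history-dependent recovery.

The results closest to Theorem 1 come from stochastic thermodynamics. For reversible relaxation, Shiraishi and Saito (2019) proved $\Sigma(t)\ge\mathrm{KL}(p_0\|p_t)$; see also Alhambra and Woods (2017). That inequality could replace Theorem 1 in the lower bound of Theorem 2, which uses only $\lambda\to0$. Theorem 3 needs the opposite order of the arguments of KL, with $\lambda\to\infty$.

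Liu et al. (2020) and Nishiyama and Hasegawa (2025) use an infinitesimal, uniform rescaling of time. The latter obtain $t^2\mathcal I(t)\le\Sigma(t)/2$, where $\mathcal I(t)$ is the Fisher information about $t$. Letting $\lambda\to1$ in Eq. 9 gives, by Fatou's lemma, the integrated bound $\int_0^\infty t\,\mathcal I(t)\,dt\le F$. Our single-edge estimate is a dual form of the parabolic bound of Gingrich et al. (2016). The new step is to combine it with a quadratic change of time, which yields the optimal constant for every $\lambda$.

Our constructions use the classical geometric and negative binomial solutions of linear birth–death processes (Kendall, 1948). The upper bound in Theorem 4 uses the quasi-stationary distributions of a biased walk (see Cavender, 1978) and the coin-simulation theorem of Nacu and Peres (2005). The coefficient induction in Lemma 4 is modeled on the usual proof of the Lovász local lemma.

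## DISCUSSION

Hidden states can produce exponential recovery with any exponent $D$, over any finite range and to any positive accuracy, without violating detailed balance. They can do so only if enough gating energy is available. **Table 1** collects the amounts.

**Table 1 | Least gating energy, in units of $k_BT$.**

| Recovery law | Limit | $W^*$ |
|---|---|---|
| Exponential, $D\le1$ | $R\to\infty$, then $\epsilon\to0$ | $\sim D\ln R$ |
| Soudry–Meir | $R\to\infty$, then $\epsilon\to0$ | $\sim(1-c_H)\ln R$ |
| Exponential, $D>1$ | $R\to\infty$, then $\epsilon\to0$ | $\asymp(\ln(1/\epsilon))^{1-1/D}\ln R$ |
| Exponential, any $D$ | $R>1$ fixed, $\epsilon\to0$ | $\asymp\ln(1/\epsilon)$ |

These bounds do not conflict with existing experiments. A charge of $12e$ moved through 80 mV gives $W\approx37$, which Eq. 12 converts into about sixteen decades. Both measured exponents lie below the threshold $D=1$, although we do not claim that the threshold explains their values.

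The scope of the results is limited in four ways.

1. Theorems 2–4 concern laws in which inactivation and recovery are complete up to $\epsilon$. For partial inactivation, the applicable statements are Theorem 1 and Corollary 1.
2. The channels we construct are existence proofs. They have many states, and the voltage dependence of their barriers is unrestricted and is not counted in $W$. Further physical restrictions would leave the lower bounds intact but might raise the minimum.
3. We have not found the sharp constants in Theorems 3 and 4.
4. The bounds concern a single clamped pulse. A spike train supplies new energy in every cycle, and so can an ionic gradient coupled to gating. For a channel driven by a steady gradient, Eq. 8 still applies, with entropy production as the resource.

## METHODS

### THE BIRTH–DEATH REALIZATION

*Proof of Proposition 1.* Suppose that the chain enters state $1$ at time $u$. Put
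$$\theta=\frac{t-u}{t-u+t_0},\qquad \Psi=\exp\Big(-\int_u^t\frac{c(v)\,dv}{v-u+t_0}\Big),\qquad P_n=\Psi(1-\theta)\theta^{n-1}.$$
The forward equations for the chain stopped at $0$ are
$$t_0\dot P_n=(n-1)P_{n-1}+(n+c)P_{n+1}-(2n-1+c)P_n\qquad(n\ge1).$$
Since $t_0\dot\theta=(1-\theta)^2$ and $t_0\dot\Psi=-c(1-\theta)\Psi$, both sides equal
$$\big[(n-1)(1-\theta)^2/\theta-(1+c)(1-\theta)\big]P_n.$$
The flux into $0$ is $cP_1/t_0=-\dot\Psi$. Adding the mass $1-\Psi$ at $0$ therefore gives a nonnegative solution of total mass one. The rates grow linearly, so the chain does not explode, and this solution is its law.

Thus the excursion has survival function $\Psi$, whose hazard is $c(t)/(t-u+t_0)$. The Markov property at successive entries to and exits from $0$ completes the proof. ∎

### THE SUM RULE

*Proof of Eqs 8 and 9.* Let $h:[0,t]\to[0,\infty)$ be smooth with $h(0)=0$. It need not be monotone. At time $u$, write $q=p_{h(u)}$, $a=h'(u)$ and $\phi=\ln(q/p_u)$. Differentiating gives
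$$\frac d{du}\mathrm{KL}(p_{h(u)}\|p_u)=\sum_{x\ne y}q_xQ_{xy}\big[a(\phi_y-\phi_x)+1-e^{\phi_y-\phi_x}\big].$$
For an edge $\{x,y\}$, write $q_xQ_{xy}=Je^v$, $q_yQ_{yx}=Je^{-v}$ and $\xi=\phi_y-\phi_x$. The edge contributes
$$2J\big[a\xi\sinh v+\cosh v-\cosh(v+\xi)\big].$$
The function $w\mapsto\cosh\sqrt w$ has nonnegative Taylor coefficients, so it is convex on $[0,\infty)$. Its tangent at $w=v^2$ gives
$$\cosh(v+\xi)\ge\cosh v+\frac{\sinh v}{2v}(2v\xi+\xi^2),$$
where $\sinh v/v=1$ at $v=0$. The contribution is therefore at most
$$J\frac{\sinh v}v\big[2(a-1)v\xi-\xi^2\big]\le(a-1)^2Jv\sinh v.$$
The same edge contributes $4Jv\sinh v$ to $\sigma(q)$. Summing over edges and integrating in $u$, we get
$$\mathrm{KL}(p_{h(t)}\|p_t)\le\frac14\int_0^t(h'(u)-1)^2\,\sigma(p_{h(u)})\,du. \tag{15}$$

Now choose $h(u)=t\,g(u/t)$, with $g(y)=y+(\lambda-1)y^2$. Then $0<g\le\max(1,\lambda)$ on $(0,1]$, and
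$$\frac1t\,\mathrm{KL}(p_{\lambda t}\|p_t)\le(\lambda-1)^2\int_0^1y^2\sigma(p_{tg(y)})\,dy.$$
Integrate over $t\in[0,T]$ and use $\int_0^T\sigma(p_{tg})\,dt=\Sigma(Tg)/g$. Since $\Sigma$ is nondecreasing, Eq. 8 follows from
$$(\lambda-1)^2\int_0^1\frac{y\,dy}{1+(\lambda-1)y}=\psi(\lambda).$$
For a channel, detailed balance gives $\sigma(p_t)=-\frac d{dt}\mathrm{KL}(p_t\|\pi_H)$. Hence $\Sigma(\infty)=F$, which proves Eq. 9. ∎

Optimality of the constant is proved after Lemma 2.

### LOWER BOUNDS

#### The price per decade

Let $g:S\to[0,1]$ satisfy $p_{\lambda t}g\ge u\ge0$ and $p_tg\le v\le1$. Data processing gives $\mathrm{KL}(p_{\lambda t}\|p_t)\ge u\ln(1/v)-\ln2$. Suppose that such a function, possibly depending on $t$, exists whenever $t$ and $\lambda t$ both lie in $[1,R]$. Then for large $R$, Eq. 9 gives
$$F\ge\frac{u\ln(1/v)-\ln2}{\psi(\lambda)}\,\big(\ln R-|\ln\lambda|\big). \tag{16}$$

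For Theorem 2, fix $y>0$ and a small $\lambda$. Take $g=1-e^{sQ_L}\mathbf 1_I$ with $s=(\lambda ty)^D$. By Eq. 4 we may use
$$u=P(Z\le y)-\epsilon,\qquad v=m(0+)(\lambda y)^k/k+\epsilon.$$
Let $R\to\infty$, then $\epsilon\to0$, then $\lambda\to0$. Since $\psi(\lambda)\sim\ln(1/\lambda)$, we obtain $\liminf_{\epsilon\to0}\kappa_-(\epsilon)\ge kP(Z\le y)$. Finally let $y\to\infty$.

For Theorem 3, put $\ell=\ln(1/\epsilon)$ and $\lambda=\ell^{1/D}$. Take $g=e^{sQ_L}\mathbf 1_I$ with $s=\ell t^D$. We may use $u=e^{-1}-\epsilon$ and $v=2\epsilon$. For small $\epsilon$ the numerator in Eq. 16 is at least $\ell/4$, and $\psi(\lambda)\le\lambda$. Hence $\kappa_-(\epsilon)\ge\ell^{1-1/D}/4$.

#### The price of accuracy

Put $f=\pi_L/\pi_H$. By detailed balance,
$$r(t,s)=\sum_x\pi_H(x)\,(e^{tQ_H}f)(x)\,(e^{sQ_L}\mathbf 1_I)(x).$$
This function is entire in $t$ and $s$. Each rate matrix is self-adjoint and nonpositive in $L^2$ of its own equilibrium. So for $\operatorname{Re}t,\operatorname{Re}s\ge0$, the Cauchy–Schwarz inequality gives
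$$|r(t,s)|\le(\max f)^{1/2}(\max 1/f)^{1/2}=e^{W/2}. \tag{17}$$
The exponential law is unbounded on this domain, and we exploit the discrepancy.

We use the two-constants theorem (Ransford, 1995). If an analytic function is bounded by $M$ on a domain, and by $\epsilon\le M$ on a boundary arc, then its modulus at a point is at most $\epsilon^\omega M^{1-\omega}$. Here $\omega$ is the harmonic measure of the arc seen from that point.

Let $U$ be the open lower half-disc with diameter $[1,R]$. Fix $t_*\in U$ with $\omega:=-D\arg t_*/\pi\in(0,1)$, and let $\omega'>0$ be the harmonic measure of $[1,R]$ in $U$ from $t_*$. Define
$$\alpha=|t_*|^{-D}\sin(\pi\omega/2)<1,\qquad s_*=\frac{W/2+1}{\alpha}\,e^{i\pi(1-\omega)/2},\qquad M=2e^{|s_*|}.$$
Put $\Delta(t,s)=r(t,s)-\exp(-s/t^D)$, and assume Eq. 4.

For real $t\in[1,R]$, the function $\Delta(t,\cdot)$ is bounded by $M$ in the first quadrant. The positive real axis has harmonic measure $\omega$ from $s_*$, so $|\Delta(t,s_*)|\le\epsilon^\omega M$. Next, $\Delta(\cdot,s_*)$ is bounded by $M$ on $U$, because $|t|\ge1$ there. A second application of the theorem gives $|\Delta(t_*,s_*)|\le\epsilon^{\omega\omega'}M$.

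On the other hand, $\operatorname{Re}(-s_*/t_*^D)=W/2+1$. By Eq. 17, $|\Delta(t_*,s_*)|\ge e^{W/2+1}-e^{W/2}\ge1$. Therefore
$$\omega\omega'\ln(1/\epsilon)\le\ln2+(W/2+1)/\alpha,$$
which is the lower bound in Theorem 4.

### CONSTRUCTION OF CHANNELS

Each channel will consist of a clock, which runs during the pulse, and a timer, which runs during recovery.

#### Combining a clock and a timer

A *clock* is a finite chain with initial law $\mu$ and rate matrix $Q$, reversible with respect to a strictly positive law $\pi$. It may be reducible. Its *cost* is $\max_x\ln(\mu(x)/\pi(x))$. Costs add for independent clocks. A frozen coordinate with finitely many values, having the same law under $\mu$ and $\pi$, costs nothing.

A *timer* is a finite irreducible reversible chain with equilibrium $\nu$ and a marked subset $I'$. Its *depth* is $\max_y\ln(1/\nu(y))$. We shall use the fact that a timer started at $y$ is found at $y$ with probability at least $\nu(y)$ at all times. This follows from the spectral theorem.

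**Lemma 1.** *Take a clock of cost $C$ and a timer of depth $B$. Assign to every clock state $x$ a starting state $y_x$ and a positive speed for the timer. Let $g_x(s)$ be the resulting probability of $I'$ at time $s$. For $R>1$ and $0<\eta<1$ there is a channel with $W\le C+2B+2\ln(1/\eta)$ and*
$$\Big|r(t,s)-\sum_x(\mu e^{tQ})(x)\,g_x(s)\Big|\le5\eta\qquad(1\le t\le R,\ s\ge0).$$

*Proof.* The timer has $n\le e^B$ states. The states of the channel are pairs $(x,j)$ with $1\le j\le n$. For each $x$, label the timer states by $j$ so that $y_x$ has label $1$, and let $\nu_x$ denote $\nu$ in these labels. Call $(x,j)$ inactivated if the corresponding timer state lies in $I'$. Set
$$\mu'=(1-\eta)\mu+\eta\pi,\qquad \nu'(j)=(1-\eta)\mathbf 1_{j=1}+\eta/n,$$
$$\pi_L(x,j)=\mu'(x)\nu_x(j),\qquad \pi_H(x,j)=\pi(x)\nu'(j).$$
We have $\mu'/\pi\in[\eta,e^C]$, $\nu_x\in[e^{-B},1]$ and $\nu'\in[\eta/n,1]$. This gives the bound on $W$.

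At high voltage, run the clock, redraw $j$ from $\nu'$ at rate $\ln(1/\eta)$, and redraw the whole state from $\pi_H$ at rate $\eta/R$. This chain is irreducible and reversible with respect to $\pi_H$. For $t\in[1,R]$, its law is within $4\eta$ of $\mu e^{tQ}\otimes\delta_1$ in total variation. The four errors come from replacing $\mu$ by $\mu'$, from a redraw of the whole state, from the absence of a redraw of $j$, and from a last redraw different from $1$.

At low voltage, keep $x$ fixed, run the timer at its assigned speed, and redraw the whole state from $\pi_L$ at rate $\zeta>0$. This chain is irreducible and reversible with respect to $\pi_L$. If $r_0$ is the response for $\zeta=0$, then
$$r-r_0=(1-e^{-\zeta s})\big(\nu(I')-r_0\big).$$
Since $r_0(t,s)\to\nu(I')$ as $s\to\infty$, uniformly in $t$, a small $\zeta$ makes $|r-r_0|\le\eta$ everywhere. ∎

#### Gamma clocks

A *reading* $\hat t$ is a positive, possibly randomized, function of the clock state. By the *distance* between two random variables we mean the supremum distance between their distribution functions. A clock has *noise $Z$ and error $\eta$* on an interval if, at each time $t$ in the interval, its reading is within distance $\eta$ of $tZ$.

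**Lemma 2.** *For $k,\eta>0$ there is a constant $b$ with the following property. Every interval $[t_1,t_2]\subset(0,\infty)$ admits an irreducible clock with noise $G_k$, error $\eta$ and cost at most $k\ln(t_2/t_1)+b$.*

*Proof.* Rescale time so that the interval is $[1,R]$. Consider the chain $n_t$, started at $0$, with birth rates $M(n+k)$ and death rates $Mn$. Its forward equation gives
$$E\,z^{n_t}=\big(1+Mt(1-z)\big)^{-k}.$$
Hence $(n_t+1)/(Mt)$ converges in law to $G_k$ as $Mt\to\infty$. Fix $M$ so large that the reading $(n_t+1)/M$ has error at most $\eta/2$ for all $t\ge1$.

The process $n_t$ is a submartingale with mean $kMt$. It reaches $N=\lceil2kMR/\eta\rceil$ before time $R$ with probability at most $\eta/2$, so we may cut the chain at $N$. Its reversible weights are $\binom{n+k-1}{n}$. The cost is therefore
$$\ln\sum_{n=0}^N\binom{n+k-1}{n}=\sum_{j=1}^N\ln(1+k/j)\le k(1+\ln N).\qquad∎$$

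*Optimality in Theorem 1.* Use this clock, with $k=1$ and interval $[1,R]$, as $Q_H$. Let $\pi_L=(1-\eta)\mu+\eta\pi$, and let $Q_L$ redraw the state from $\pi_L$. Then $F\le\ln R+b$.

If $t,\lambda t\in[1,R]$, the laws of $\hat t/t$ under $p_{\lambda t}$ and $p_t$ are within distance $2\eta$ of $\lambda G_1$ and $G_1$, respectively. The relative entropy of $\lambda G_1$ with respect to $G_1$ is $\psi(\lambda)$. Data processing and weak lower semicontinuity of KL now give $\mathrm{KL}(p_{\lambda t}\|p_t)\ge\psi(\lambda)-o(1)$ as $\eta\to0$, uniformly in $t$ and $R$. Integrate, let $R\to\infty$, and then let $\eta\to0$. ∎

#### Mixtures of gamma clocks

A *gamma mixture* is a variable $YG_K$, where $(Y,K)$ is a random pair of positive numbers and $K$ takes finitely many values. Given $(Y,K)$, the factor $G_K$ is gamma distributed with shape $K$. Although $W$ is a worst-case quantity, only the mean of $K$ has to be paid for.

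**Lemma 3.** *If $Z$ in Eq. 3 is at distance less than $\epsilon$ from a gamma mixture $YG_K$, then $\kappa_+(\epsilon)\le EK$.*

*Proof.* Let the distance be $\epsilon_0$. Fix $0<\eta<1/2$ with $\epsilon_0+13\eta\le\epsilon$, and fix $\delta>0$.

*The clock.* Take a coarse clock with noise $G_\delta$ and error $\eta$ on $[1,R]$. There is a constant $a>1$, independent of $R$, such that its reading lies in $[t/a,at]$ with probability at least $1-3\eta$.

Fix $A>1$, and cover $[1/a,aR]$ by $J=\ln R/\ln A+O(1)$ blocks $[A^j,A^{j+1})$. Give each block an independent frozen copy $K_j$ of $K$. Given $K_j$, run an independent clock from Lemma 2, with noise $G_{K_j}$ and error $\eta$ on $[A^j/a,aA^{j+1}]$. Multiply its reading by a sample from the conditional law of $Y$ given $K=K_j$. Each block clock then has noise $YG_K$ and error $\eta$ on its interval.

The combined clock reports the reading of the block that contains the coarse reading, and reports $1$ if there is no such block. This selection is independent of the block clocks. If the coarse reading lies in $[t/a,at]$, then $t$ lies in the interval of the selected block clock. So the error is at most $4\eta$.

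For large $R$, the event $\sum_jK_j\le(EK+\delta)J$ has probability at least $1-\eta$. Condition the initial law on this event, leaving $\pi$ unchanged. The error becomes at most $5\eta$, and the cost is at most
$$\delta\ln R+J\big[(EK+\delta)\ln(a^2A)+b\big]+O(1).$$
Here $b$ is the largest constant of Lemma 2 over the values of $K$. If $A$ is chosen large enough, the cost is at most $(EK+3\delta)\ln R$ for all large $R$.

Finally, add a frozen uniform seed with $\lceil1/\eta\rceil$ values, and replace each randomized reading by its equally spaced quantiles. The reading is now a function $\hat t(x)$ of the state, with error at most $6\eta$.

*The timer.* The distribution function of $\ln Z$ is uniformly continuous. So there is $\theta>0$ with $|\Phi(t,se^{\pm\theta})-\Phi(t,s)|\le\eta$ for all $t$ and $s$.

Consider the walk on $\{0,\dots,n\}$, started at $n$, with downward rate $n$ and a small upward rate. Mark all states except $0$. As the upward rate tends to zero, $\nu(0)$ tends to $1$, and the hitting time of $0$ converges in law to $G_n/n$. Hence the two parameters can be chosen so that the probability $g(s)$ of the marked set satisfies
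$$g(s)\ge1-\eta\quad(s\le e^{-\theta}),\qquad g(s)\le\eta\quad(s\ge e^\theta).$$
The depth of this timer does not depend on $R$.

Put $g_x(s)=g(s/\hat t(x)^D)$. Its average over the clock state at time $t$ lies between $P(\hat t^D>se^\theta)-\eta$ and $P(\hat t^D>se^{-\theta})+\eta$. It is therefore within $\epsilon_0+8\eta$ of $\Phi(t,s)$. Lemma 1 gives a channel satisfying Eq. 4, with $W\le(EK+3\delta)\ln R+O(1)$. Since $\delta$ was arbitrary, the lemma follows. ∎

Under the hypothesis of Theorem 2, the density of $Z$ is a mixture of the functions $z^{k-1}e^{-bz}$. Integrability excludes an atom at $b=0$. So $Z$ is a gamma mixture with $K=k$, and Lemma 3 completes the proof of Theorem 2.

#### The superlinear case

The upper bound in Theorem 3 follows from Lemma 3 and the next lemma, applied with $\ell=\ln(1/\epsilon)+2$.

**Lemma 4.** *Let $D>1$, and let $Z$ have density $w(z)=Dz^{D-1}e^{-z^D}$. For every $\ell\ge3$, $Z$ is within distance $7e^{-\ell}$ of a gamma mixture with $EK\le C\ell^{1-1/D}$, where $C$ depends only on $D$.*

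*Proof.* Put $\delta=e^{-\ell}$, $\rho=\ell^{1/D}$, $d=\lfloor D\rfloor+1$, and
$$\chi(x)=\frac{x^de^{-x}}{d!},\qquad \beta(db)=\frac{d!}{\Gamma(d-D)}\,b^{-D-1}db,\qquad \varphi(x)=\int_0^1\chi(bx)\,\beta(db).$$
The function $\varphi$ is entire, depends only on $D$, and vanishes at $0$. The gamma integral gives
$$z^D=\int_0^\infty\chi(bz)\,\beta(db)=\ell\,\varphi(z/\rho)+\int_{1/\rho}^\infty\chi(bz)\,\beta(db). \tag{18}$$

*Step 1: the first term.* Write $\varphi'(x)=\sum_i\varphi_ix^i$, and choose $a\ge1$ with $\sum_i|\varphi_i|40^i\le a/2$. Let
$$f(x)=e^{\ell(ax-\varphi(x))}=\sum_nf_nx^n,\qquad N=\lfloor20a\ell\rfloor.$$
We claim that $f_{n+1}\ge f_n/40>0$ for $n<N$. We have $f_0=1$. If the claim holds below $n$, then $0<f_{n-i}\le40^if_n$ for $0\le i\le n$, and so
$$(n+1)f_{n+1}=\ell\Big(af_n-\sum_{i=0}^n\varphi_if_{n-i}\Big)\ge a\ell f_n/2.$$
Since $n+1\le20a\ell$, the claim follows. Thus $P(x)=\sum_{n\le N}f_nx^n$ has positive coefficients.

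On the circle $|x|=4$ we have $|f|\le e^{6a\ell}$, and on $[0,2]$ we have $f\ge1$. Cauchy's estimate gives
$$|P(x)/f(x)-1|\le e^{6a\ell}2^{-N}\le\delta\qquad(0\le x\le2). \tag{19}$$

*Step 2: the second term.* Let $\Pi$ be a Poisson process on $(1/\rho,\infty)$ with intensity $\beta$, which is finite there. Define
$$u(z)=Dz^{D-1}e^{-a\ell z/\rho}\,P(z/\rho)\;E\prod_{b\in\Pi}\big(1-\chi(bz)\big).$$
The expectation equals $\exp\big(-\int_{1/\rho}^\infty\chi(bz)\,\beta(db)\big)$. By Eqs 18 and 19, $|u/w-1|\le\delta$ on $(0,2\rho]$.

Expand each factor as $1-\chi(x)=e^{-x}\sum_{n\ne d}x^n/n!$. All coefficients are nonnegative, so $u=\int\phi_{K,\Lambda}\,d\mathcal M$ for a positive measure $\mathcal M$. Here $\phi_{K,\Lambda}$ is the gamma density with shape $K\in\{D,D+1,\dots\}$ and rate $\Lambda=a\rho^{D-1}+\sum_{b\in\Pi}b$. The Mecke formula for Poisson processes, together with $0\le\chi\le1$, gives
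$$\int\Lambda\,\phi_{K,\Lambda}(z)\,d\mathcal M\le\Big(a\rho^{D-1}+\int_{1/\rho}^\infty b\,\beta(db)\Big)u(z)=C'\rho^{D-1}u(z). \tag{20}$$
The constant $C'$ depends only on $D$, and is finite because $D>1$.

*Step 3: removing the tail.* For a component $\phi_{K,\Lambda}$, let $M_i$ be its mass on $[i\rho,(i+1)\rho]$. Since $K\ge1$, the density is log-concave, so $M_{i+1}/M_i$ is nonincreasing in $i$. Discard the component if $M_1>M_0/2$.

A discarded component has mass at most $2M_1$ on $[0,\rho]$. A retained component has $M_i\le2^{1-i}M_1$ for $i\ge1$, and hence mass at most $2M_1$ on $(\rho,\infty)$. Moreover, $\int_\rho^\infty w=\delta$, so
$$\int M_1\,d\mathcal M=\int_\rho^{2\rho}u\le2\delta.$$
The retained part $u_0$ of $u$ therefore satisfies $\|u_0-w\|_1\le\delta+4\delta+\delta=6\delta$. Its mass is at least $1/2$. After normalization it is within $12\delta$ of $w$ in $L^1$, and hence within distance $6\delta$.

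For a retained component,
$$\frac K\Lambda=\int_0^\infty z\,\phi_{K,\Lambda}\,dz\le\int_0^\rho z\,\phi_{K,\Lambda}\,dz+6\rho M_1\le6\int_0^{2\rho}z\,\phi_{K,\Lambda}\,dz.$$
By Eq. 20, the normalized mixture has $EK\le24\,C'\rho^{D-1}EZ$. Finally, set $Y=1/\Lambda$ and cap $K$ at a value so large that the distance changes by at most $\delta$. This makes $K$ finitely valued and does not increase its mean. ∎

#### High accuracy on a fixed range

It remains to prove the upper bound in Theorem 4. We use the following result of Nacu and Peres (2005, Theorem 2 and Proposition 21). Let $f$ be real analytic on a closed interval inside $(0,1)$, with values in $(0,1)$. Then a single algorithm, not depending on $p$, turns independent tosses of a $p$-coin into a toss of an $f(p)$-coin. The number of tosses it uses has an exponential tail, uniformly for $p$ in the interval.

Put $\eta=\epsilon/9$. Implied constants below depend only on $D$ and $R$.

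*The timer.* Consider the walk on $\{0,1,\dots\}$ with downward rate $9$ and upward rate $1$, absorbed at $0$. For $t\in[1,R]$, the equation
$$9z^2-(10-t^{-D})z+1=0$$
has two distinct roots $z_1(t)>z_2(t)$ in $(0,1)$, both analytic in $t$. The sequence $v_j=z_1^j-z_2^j$ satisfies $v_0=0$ and
$$9v_{j+1}+v_{j-1}-10v_j=-t^{-D}v_j\qquad(j\ge1).$$
A walk started from the law proportional to $v$ therefore survives until time $s$ with probability exactly $\exp(-s/t^D)$. This law is that of $1+N_1+N_2$, where the $N_i$ are independent and $P(N_i\ge j)=z_i^j$.

Choose $n=O(\ln(1/\eta))$ so that $9^{-n}\le\eta$, and so that $P(1+N_1+N_2>n)\le\eta$ for all $t\in[1,R]$. Cut the walk at $2n$, give the transition $0\to1$ the rate $\eta$, and mark all states except $0$. This timer has depth $O(\ln(1/\eta))$ and $\nu(0)\ge1-\eta$. From a state at most $n$, it reaches $2n$ before $0$ with probability at most $9^{-n}$.

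*The clock.* Take $n'$ independent two-state gates, each started in state $0$ and flipping in either direction at rate $1/2$. The cost is $n'\ln2$. At time $t$ the gates are independent $p$-coins with $p=(1+e^{-t})/2$. This parameter ranges over a closed interval inside $(0,1)$, on which $z_1$ and $z_2$ are analytic functions of $p$.

Computing $\min(1+N_1+N_2,n)$ takes at most $2n$ tosses of $z_1$-coins and $z_2$-coins. Simulate these from the gates by the Nacu–Peres algorithms. By a Chernoff bound, $n'=O(\ln(1/\eta))$ gates suffice except with probability $\eta$. Let $y_x$ be the result for the gate configuration $x$, and set $y_x=1$ if the gates run out.

Run the timer from $y_x$ at unit speed. Four errors arise, each at most $\eta$: capping the start at $n$, running out of gates, reaching $2n$, and being away from $0$ after having reached it. Lemma 1 adds $5\eta$. It yields a channel satisfying Eq. 4 with $W=O(\ln(1/\epsilon))$, which completes the proof of Theorem 4. ∎

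## REFERENCES

Alhambra, Á. M., and Woods, M. P. (2017). Dynamical maps, quantum detailed balance, and the Petz recovery map. *Phys. Rev. A* 96, 022118.

Cavender, J. A. (1978). Quasi-stationary distributions of birth-and-death processes. *Adv. Appl. Probab.* 10, 570–586.

Gilboa, G., Chen, R., and Brenner, N. (2005). History-dependent multiple-time-scale dynamics in a single-neuron model. *J. Neurosci.* 25, 6479–6489.

Gingrich, T. R., Horowitz, J. M., Perunov, N., and England, J. L. (2016). Dissipation bounds all steady-state current fluctuations. *Phys. Rev. Lett.* 116, 120601.

Goychuk, I., and Hänggi, P. (2004). Fractional diffusion modeling of ion channel gating. *Phys. Rev. E* 70, 051915.

Kendall, D. G. (1948). On some modes of population growth leading to R. A. Fisher's logarithmic series distribution. *Biometrika* 35, 6–15.

Liu, K., Gong, Z., and Ueda, M. (2020). Thermodynamic uncertainty relation for arbitrary initial states. *Phys. Rev. Lett.* 125, 140602.

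Millhauser, G. L., Salpeter, E. E., and Oswald, R. E. (1988). Diffusion models of ion-channel gating and the origin of power-law distributions from single-channel recording. *Proc. Natl. Acad. Sci. U.S.A.* 85, 1503–1507.

Nacu, Ş., and Peres, Y. (2005). Fast simulation of new coins from old. *Ann. Appl. Probab.* 15, 93–115.

Nishiyama, T., and Hasegawa, Y. (2025). Unified speed limits in classical and quantum dynamics via temporal Fisher information. arXiv:2504.04790.

Ransford, T. (1995). *Potential Theory in the Complex Plane.* Cambridge University Press.

Shiraishi, N., and Saito, K. (2019). Information-theoretical bound of the irreversibility in thermal relaxation processes. *Phys. Rev. Lett.* 123, 110603.

Soudry, D., and Meir, R. (2010). History-dependent dynamics in a generic model of ion channels – an analytic study. *Front. Comput. Neurosci.* 4, 3.

Toib, A., Lyakhov, V., and Marom, S. (1998). Interaction between duration of activity and time course of recovery from slow inactivation in mammalian brain Na⁺ channels. *J. Neurosci.* 18, 1893–1903.
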